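# Computing Equilibria of Weakly Monotone Finite-Horizon Mean-Field Games with Population-Dependent Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aydın, Başar and Saldi obtained an $O(1/\sqrt T)$ rate for unregularized, weakly monotone, finite-horizon mean-field games whose transition kernel does not depend on the population. We remove the restriction on the kernel. Monotonicity is imposed on total payoffs, a condition that coincides with theirs on their class of games. For every Lipschitz kernel we give a deterministic algorithm with polynomial-time iterations and tangent residual $O(1/\sqrt T)$. A randomized variant attains $\widetilde O(1/T)$, any faster polynomial rate, or a geometric rate, according to the choice of one parameter. The constants are explicit. They are polynomial in the horizon when the dynamics are stable and at most exponential in general. For each fixed horizon, the running time is polynomial in the numbers of states and actions and in $\log(1/\varepsilon)$. The algorithms learn the occupation measure that an unknown equilibrium policy would have against each population flow.

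## 1 Introduction

Mean-field games (MFGs), due to Lasry and Lions [16] and Huang, Malhamé and Caines [15], replace a game among many identical agents by the problem of one agent facing a population. We consider the discrete-time model [21] with finitely many states, actions and stages. Finding a mean-field equilibrium (MFE) is PPAD-hard in general [24], so algorithms need structure such as monotonicity.

Aydın, Başar and Saldi [1] assume that the reward is weakly monotone and $L_r$-Lipschitz, and that the kernel is independent of the population. Their main convergence theorem bounds the tangent residual after $T$ anchored projection steps by
$$O\big(\sqrt H\,|S||A|L_r/\sqrt T\big).$$
They identify the independence assumption as their main limitation. It excludes models in which crowding slows movement or contact spreads infection. Without it, the feasible occupation flows need not form a convex set, and the monotone inclusion in [1] is unavailable.

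We recover linearity by changing the unknown. Fix an equilibrium policy $\pi^*$, and consider the map that sends a population flow to the occupation flow of a single agent playing $\pi^*$ against it. Monotonicity gives linear inequalities for this map, whatever the kernel. From any guess for the map, two simulations of the population produce either an approximate MFE or a linear functional that separates the guess from the true map by a definite margin. Mistake bounds from online learning then bound the number of iterations.

### 1.1 Related Work

For population-independent kernels, the inclusion over occupation measures appears in Hu and Zhang [14] as well as in [1]. General methods already accelerate its solution: [7] gives an $O(1/T)$ residual, and cutting planes give a geometric rate [18]. Entropic Mirror-Prox methods are studied in [5, 12]. The recent paper [12] also leaves population-dependent transitions to future work.

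Population-dependent kernels are usually treated by contraction arguments [10, 13]. According to [1], the regularized analysis in [25] also permits them under strict monotonicity. We know of no earlier rate for unregularized, weakly monotone games with such kernels.

Several ingredients come from earlier work. The payoff form of monotonicity appears in Pérolat et al. [20]. Using a second evaluation to obtain strict separation is the idea of Solodov and Svaiter [23] and of the ellipsoid method of Anagnostides, Farina, Sandholm and Zhang [4], both on a fixed convex set. Our learners are the kernel perceptron [3, 19], the posterior centroid [6, 11], and exponential weights over policies, which [2] used for changing transitions. Obtaining rates from $\ell^p$-summability of coefficients follows [9]. The new step is the reduction in Section 3, which makes these tools applicable.

### 1.2 Contributions

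1. We reduce equilibrium computation with population-dependent transitions to prediction with a margin proportional to the target accuracy (Theorem 1).
2. We obtain rates from $O(1/\sqrt T)$ to geometric for all Lipschitz kernels (Theorem 2 and Corollary 1). We do not assume uniqueness, strict monotonicity or positive transition probabilities.
3. We exhibit games in the enlarged class, and show that monotonicity of the reward alone cannot suffice unless $\mathrm{PPAD}\subseteq\mathrm P$ (Proposition 1).

| Work | Structure | Kernel depends on population | Rate |
|---|---|---|---|
| [10, 13] | Contraction | Yes | Geometric |
| [12] | Strong monotonicity | No | $O(1/T)$ |
| [1] | Weak monotonicity | No | $O(1/\sqrt T)$ |
| [7] or [18], applied to [1] | Weak monotonicity | No | $O(1/T)$ or geometric |
| **This work** | **Weak monotonicity** | **Yes** | **$O(1/\sqrt T)$, $\widetilde O(1/T)$ or geometric** |

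The constants in the last row can be exponential in $H$. Remark 2 describes when they are polynomial.

## 2 Preliminaries

### 2.1 The Game and the Assumptions

The game has finite state and action spaces $S$ and $A$, stages $h=0,\dots,H-1$, an initial law $\mu_0$, rewards $r_h(s,a,\mu_h)$ and kernels $P_h(\cdot\mid s,a,\mu_h)$. Put $n=H|S||A|$. A *flow* is any sequence $\mu=(\mu_h)$ in $\mathcal P(S)$ starting at $\mu_0$. Policies are Markov. Running times count real arithmetic operations and evaluations of the model.

For $x\in\mathbb R^{S\times A}$ and $d\in\mathbb R^S$, write
$$\bar x(s)=\sum_a x(s,a),\qquad (d\otimes\pi_h)(s,a)=d(s)\pi_h(a\mid s),\qquad xP_h^\mu=\sum_{s,a}x(s,a)P_h(\cdot\mid s,a,\mu_h).$$
The occupation flow of one agent using $\pi$ against $\mu$ is
$$\rho_0(\pi\mid\mu)=\mu_0\otimes\pi_0,\qquad \rho_{h+1}(\pi\mid\mu)=\big(\rho_h(\pi\mid\mu)P_h^\mu\big)\otimes\pi_{h+1}.$$
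Its payoff is $J(\pi,\mu)=\sum_h\langle r_h(\cdot,\cdot,\mu_h),\rho_h(\pi\mid\mu)\rangle$. For fixed $\mu$, these occupation flows form the polytope
$$\mathcal K(\mu)=\{x\ge0:\ \bar x_0=\mu_0,\ \bar x_{h+1}=x_hP_h^\mu\text{ for }h<H-1\}.$$

Forward recursion gives a unique flow $\mu^\pi$ with $\mu_h^\pi=\bar\rho_h(\pi\mid\mu^\pi)$. Set $\rho^\pi=\rho(\pi\mid\mu^\pi)$. The policy $\pi$ is an MFE if it maximizes $J(\cdot,\mu^\pi)$.

**Assumption 1 (weak monotonicity of payoffs).** For all policies $\pi,\tilde\pi$,
$$J(\pi,\mu^\pi)+J(\tilde\pi,\mu^{\tilde\pi})-J(\tilde\pi,\mu^\pi)-J(\pi,\mu^{\tilde\pi})\le0.\tag{1}$$

**Assumption 2 (Lipschitz continuity).** We have $|r_h|\le R$ and, for all $h,s,a$ and $d,d'\in\mathcal P(S)$,
$$|r_h(s,a,d)-r_h(s,a,d')|\le L_r\|d-d'\|_1,\qquad \|P_h(\cdot\mid s,a,d)-P_h(\cdot\mid s,a,d')\|_1\le L_P\|d-d'\|_1.$$

**Remark 1.** If $L_P=0$, then $\rho(\pi\mid\mu)=\rho^\pi$ for every $\mu$, and (1) reads
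$$\sum_h\big\langle r_h(\cdot,\cdot,\mu_h^\pi)-r_h(\cdot,\cdot,\mu_h^{\tilde\pi}),\ \rho_h^\pi-\rho_h^{\tilde\pi}\big\rangle\le0.\tag{2}$$
This is the monotonicity assumption of [1]. The setting of [1] is therefore exactly the case $L_P=0$.

A finite game with continuous rewards and kernels has an MFE [10]. Fix one, $\pi^*$. Taking $\tilde\pi=\pi^*$ in (1) and using the optimality of $\pi^*$ against $\mu^{\pi^*}$ gives
$$J(\pi^*,\mu^\pi)\ge J(\pi,\mu^\pi)\qquad\text{for every }\pi.\tag{3}$$
We use Assumption 1 only through (3).

### 2.2 Parameters of the Dynamics

Write the kernel as
$$P_h(\cdot\mid s,a,d)=\Delta_{h,0}(\cdot\mid s,a)+\sum_{i=1}^k c_{h,i}(d)\,\Delta_{h,i}(\cdot\mid s,a).\tag{4}$$
Here $\Delta_{h,0}$ is stochastic, and the functions $c_{h,i}$ take values in $[-1,1]$ and can be evaluated. For $i\ge1$, each row of $\Delta_{h,i}$ has sum zero and $\ell^1$ norm at most $\delta_i>0$.

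This is no restriction. If $L_P=0$, take $k=0$. Otherwise fix a state $s^\circ$ and let $\Delta_{h,0}$ be the kernel at $\mu_0$. For $i=(s,a,s')$ with $s'\ne s^\circ$, let the only nonzero row of $\Delta_{h,i}$ be row $(s,a)$, equal to $L_P(e_{s'}-e_{s^\circ})$. Put
$$c_{h,i}(d)=\big(P_h(s'\mid s,a,d)-\Delta_{h,0}(s'\mid s,a)\big)/L_P.$$
Then (4) holds with $k\le|S|^2|A|$ and $\delta_i=2L_P$. Particular models have shorter representations. For example, a kernel that is affine in one infection probability has $k=1$.

Let $\beta\in(0,1]$ bound half the $\ell^1$ distance between any two rows of $P_h(\cdot\mid\cdot,\cdot,d)$, for all $h,d$, and likewise for $\Delta_{h,0}$. The value $\beta=1$ is always valid. By Dobrushin's inequality, these kernels multiply the $\ell^1$ norm of a vector with sum zero by at most $\beta$. Define
$$\Gamma(x,y)=1+y\sum_{j=0}^{H-1}(x+y)^j,\qquad \Lambda=\Gamma(\beta,L_P),\qquad \kappa_p=\Gamma\Big(\beta^p,\sum_{i=1}^k\delta_i^p\Big)\quad(0\le p\le1).$$
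In particular, $\kappa_0=(k+1)^H$. Finally, put $L=L_r+HRL_P$, which we may assume positive. In the setting of [1], $\Lambda=\kappa_p=1$ and $L=L_r$.

### 2.3 Measures of Error

Let $V_h^\mu$ and $Q_h^\mu$ be the optimal value functions against $\mu$. The loss from choosing $a$ in state $s$ is
$$D_h^\mu(s,a)=V_h^\mu(s)-Q_h^\mu(s,a)\ge0.$$
A policy is *greedy* for $\mu$ if it uses only actions with $D^\mu=0$. We measure error by
$$\operatorname{gap}(\pi)=\max\{D_h^{\mu^\pi}(s,a):\rho_h^\pi(s,a)>0\}.$$
With $F^\pi_h=-r_h(\cdot,\cdot,\mu_h^\pi)$, the tangent residual is
$$r^{\tan}(\pi)=\operatorname{dist}_2\big(0,\ F^\pi+N_{\mathcal K(\mu^\pi)}(\rho^\pi)\big),$$
where $N_{\mathcal K}$ denotes the normal cone. For $L_P=0$ this is the residual of [1].

**Lemma 1.** *For every policy $\pi$,*
$$r^{\tan}(\pi)\le\sqrt n\,\operatorname{gap}(\pi),\qquad \max_{\tilde\pi}J(\tilde\pi,\mu^\pi)-J(\pi,\mu^\pi)\le H\operatorname{gap}(\pi).$$

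**Lemma 2.** *For flows $\mu,\nu$, set $B_0=0$ and $B_{h+1}=\beta B_h+L_P\|\nu_h-\mu_h\|_1$. Then, for every $\pi$,*
$$\|\rho_h(\pi\mid\nu)-\rho_h(\pi\mid\mu)\|_1\le B_h,\qquad \|D^\nu-D^\mu\|_\infty\le2HL\max_h\|\nu_h-\mu_h\|_1.$$

Both lemmas are proved in Appendix A. By Lemma 2, a policy that is greedy for any flow has gap at most $4HL$. We therefore consider accuracies $0<\varepsilon\le4HL$, and set
$$m=\frac{\varepsilon}{24H^4L\Lambda},\qquad \gamma=\frac m{24H}=\frac{\varepsilon}{576H^5L\Lambda}.\tag{5}$$
Then $Hm<1$ and $\gamma<1$.

## 3 Mean-Field Equilibrium as a Prediction Problem

**Definition 1.** A *predictor* is a map $z$ from flows to $\mathbb R^n$ whose component $z_h(\mu)\in\mathbb R^{S\times A}$ depends only on $\mu_0,\dots,\mu_{h-1}$. The *target* is the predictor $z^*(\mu)=\rho(\pi^*\mid\mu)$.

**Definition 2.** A *cut* at $z$ is a linear functional on predictors of the form
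$$\ell(x)=\langle g,x(\mu)\rangle+\langle g',x(\nu)\rangle,\qquad \|g\|_\infty+\|g'\|_\infty\le1,$$
for some flows $\mu,\nu$, such that $\ell(z^*)\ge\ell(z)+\gamma$.

A predictor need not be continuous, and its values need not be feasible. We measure infeasibility by
$$v(x,\mu)=\sum_h\|x_h^-\|_1+\|\bar x_0-\mu_0\|_1+\sum_{h\ge1}\|\bar x_h-x_{h-1}P_{h-1}^\mu\|_1,$$
where $x^+$ and $x^-$ are the positive and negative parts. Let $\operatorname{pol}(x)$ be the policy with $\pi_h(\cdot\mid s)\propto x_h^+(s,\cdot)$, taken uniform when this vector vanishes.

**Lemma 3.** *For all $x,\mu,h$, we have $\|\rho_h(\operatorname{pol}(x)\mid\mu)-x_h\|_1\le2v(x,\mu)$.*

The following routine takes a predictor $z$ as input.

**First pass.** Construct $\pi$ and $\mu=\mu^\pi$ forward in time, using $\pi_h=\operatorname{pol}(z_h(\mu))$. This is possible because $z_h$ reads only earlier stages. Compute $D^\mu$ and a greedy policy $\pi^{\rm g}$ by backward induction.

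**Second pass.** Set $\nu_0=\xi_0=\mu_0$. For $h=0,\dots,H-1$:

1. Put $\hat\pi_h=\operatorname{pol}(z_h(\nu))$.
2. Sort the state-action pairs by decreasing $D_h^\mu$. Let $u_h$ consist of the first $m$ units of mass of $\xi_h\otimes\hat\pi_h$ in this order, and put $y_h=\xi_h\otimes\hat\pi_h-u_h$.
3. Put $b_h=(\nu_h-\bar y_h)\otimes\pi_h^{\rm g}$ and $\rho_h=y_h+b_h$.
4. If $h<H-1$, put $\nu_{h+1}=\rho_hP_h^\nu$ and $\xi_{h+1}=y_hP_h^\nu$.

The candidate policy is $\pi'=\operatorname{pol}(\rho)$.

In the second pass, $\xi_h$ is the part of the population that still follows the predictor. At each stage, the mass $m$ about to take the worst actions switches permanently to the greedy policy.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every predictor $z$, either $\operatorname{gap}(\pi')\le\varepsilon$, or a cut at $z$ can be computed from the two passes in time polynomial in $n$.*

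*Outline of the proof.* If $z$ is far from feasible, or varies faster than Lemma 2 allows, the violated inequality gives a cut. Otherwise the two flows are close, so $D^\mu$ and $D^\nu$ nearly agree. If $\pi'$ still uses an action with loss $\alpha>\varepsilon$, then at that stage we removed mass $m$ from actions with loss almost $\alpha$ or more. Thus $\pi'$ does better against $\nu$ than the prediction does. By (3), so does $\pi^*$. Truncating the losses at $\alpha$ and dividing by $\alpha$ gives a margin of order $m$. The details are in Appendix A. ∎

## 4 Learning the Target

An *iteration* runs the routine of Section 3. It stops if $\operatorname{gap}(\pi')\le\varepsilon$, and otherwise uses the cut to choose the next predictor. Each iteration evaluates the model along two flows.

**Parametrization.** For a word $w\in\{0,\dots,k\}^h$ with $0\le h<H$, put
$$\varphi_w(\mu)=\prod_{j<h}c_{j,w_j}(\mu_j),\qquad c_{j,0}\equiv1.$$
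Set $\delta_0=\beta$. Let $\sigma_w$ be the product of the $\delta_{w_j}$ from the first nonzero letter of $w$ onward, with $\sigma_w=1$ if there is no such letter. Coefficients $\theta_w\in\mathbb R^{S\times A}$ define a predictor
$$z_h^\theta(\mu)=\sum_{|w|=h}\varphi_w(\mu)\theta_w.$$
A cut acts on $\theta$ by $\ell(\theta)=\sum_w\langle\ell_w,\theta_w\rangle$, where
$$\ell_w=\varphi_w(\mu)g_{|w|}+\varphi_w(\nu)g'_{|w|},\qquad\|\ell_w\|_\infty\le1.\tag{6}$$

**Lemma 4.** *We have $z^*=z^{\theta^*}$ for coefficients with $\|\theta_w^*\|_1\le\sigma_w$. For every $h<H$ and $p\in[0,1]$, we have $\sum_{|w|=h}\sigma_w^p\le\kappa_p$. For every $q\ge0$, the sums $\Phi_h^q(\mu,\nu)=\sum_{|w|=h}\sigma_w^q\varphi_w(\mu)\varphi_w(\nu)$ satisfy*
$$\Phi_0^q=1,\qquad \Phi_{h+1}^q=1+\beta^q(\Phi_h^q-1)+\Phi_h^q\sum_{i=1}^k\delta_i^q\,c_{h,i}(\mu_h)c_{h,i}(\nu_h).\tag{7}$$

Because of (7), the exponentially many coefficients never have to be stored. We consider three update rules.

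**Perceptron rule.** Start at $\theta=0$. After a cut $\ell$, replace each $\theta_w$ by $\theta_w+\frac{\gamma}{n\kappa_1}\sigma_w\ell_w$.

**Centroid rule.** Fix $p\in[0,1]$ and put
$$N=\big(n\kappa_p(4/\gamma)^p\big)^{2/(2-p)},\qquad \tau=\frac{\gamma}{4\sqrt N}.\tag{8}$$
Let $G$ be the law under which the coordinates $\theta_w(s,a)$ are independent centered Gaussians of variance $\tau^p\sigma_w^{2-p}$. After cuts $\ell^1,\dots,\ell^t$ at $\theta^1,\dots,\theta^t$, condition $G$ on
$$\mathcal V_t=\{\theta:\ell^j(\theta)\ge\ell^j(\theta^j)\text{ for all }j\le t\}.$$
Choose $\theta^{t+1}$ within $1/20$ of the conditional mean, in the norm given by the inverse conditional covariance.

**Exponential-weights rule.** Use the average of the predictors $\rho(\pi\mid\cdot)$ over deterministic policies $\pi$, with weights proportional to $\exp\big(\gamma H^{-2}\sum_j\ell^j(\rho(\pi\mid\cdot))\big)$.

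**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\gamma$ be as in (5). Each rule returns a policy with gap at most $\varepsilon$.*

*(a) The perceptron rule needs at most $1+Hn\kappa_1^2/\gamma^2$ iterations. It is deterministic, and iteration $t$ takes time polynomial in $t,n,k$.*

*(b) The centroid rule needs at most $1+4N\ln(10N\kappa_1/\gamma)$ iterations. It has a randomized implementation that succeeds with probability at least $0.99$, in time polynomial in this bound, $n$ and $k$.*

*(c) The exponential-weights rule needs at most $1+2H^3|S|\ln|A|/\gamma^2$ iterations.*

The proof is in Appendix B. The bound in (c) does not involve the representation (4), but that rule maintains $|A|^{H|S|}$ weights.

**Corollary 1.** *Given a budget of $T\ge2$ iterations, the perceptron rule attains*
$$r^{\tan}\le\frac{576\,H^{13/2}|S||A|\,L\Lambda\kappa_1}{\sqrt{T-1}}.$$
*For a fixed game and $0<p\le1$, the centroid rule attains $r^{\tan}=O\big((\log T/T)^{1/p-1/2}\big)$. In particular, $p=2/3$ gives*
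$$r^{\tan}=\widetilde O\big(H^5n^2L\Lambda\,\kappa_{2/3}^{3/2}/T\big),$$
*where $\widetilde O$ hides a logarithm of $T$ and the parameters. With $p=0$ and $N=n(k+1)^H$, it attains*
$$r^{\tan}\le5760\,H^5\sqrt n\,L\Lambda\kappa_1N\exp\Big(-\frac{T-1}{4N}\Big).$$

*Proof.* Choose $\gamma$ so that the bound in Theorem 2 is at most $T$. For $p>0$, use the identity $\gamma=4(n\kappa_p)^{1/p}N^{1/2-1/p}$, which follows from (8). Then apply (5) and Lemma 1. If the resulting $\varepsilon$ exceeds $4HL$, return a greedy policy instead. ∎

**Remark 2.** The running time is polynomial in the following regimes. Let $C$ be a fixed constant.

- If $\beta+L_P$ and $\beta+\sum_{i\ge1}\delta_i$ are at most $1+C/H$, then $\Lambda$ and $\kappa_1$ are $O(H)$. Part (a) is then polynomial in $n$, $k$ and $L/\varepsilon$. This covers dynamics in which mixing offsets the population effect. It also covers population effects of size $O(1/H)$ per stage, as in time discretizations, with no mixing.
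- If moreover $\beta^p+\sum_{i\ge1}\delta_i^p\le1+C/H$ for a fixed $p>0$, the faster rate for that $p$ also has a polynomial constant.
- For fixed $H$ and any Lipschitz kernel, part (b) with $p=0$ is polynomial in $|S|$, $|A|$, $\log(2+L_P)$ and $\log(2+L/\varepsilon)$.

When $L_P=0$, the first bound of Corollary 1 agrees with [1] except for a larger power of $H$, and the last recovers the known geometric behavior of cutting planes.

The final result describes the scope of Assumption 1.

**Proposition 1.**

*(i) Every finite-horizon two-player zero-sum Markov game with positive initial and transition probabilities can be written as an MFG satisfying Assumptions 1 and 2, with equality in (1).*

*(ii) Suppose agents have a positive initial law and move by a positive kernel that is Lipschitz in the population's position-action law $\zeta_t$. Let the reward in round $t$ be $u(x,a)-\lambda_t\zeta_t(x,a)$. Assumption 1 holds if $\lambda_t\equiv\lambda>0$ and $L_P$ is small enough. For arbitrary $L_P$, it holds for suitable positive $\lambda_t$.*

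*(iii) If (1) is replaced by (2), then no algorithm finds a policy with gap at most $\varepsilon$ in time polynomial in $|S|$, $|A|$ and $1/\varepsilon$, unless $\mathrm{PPAD}\subseteq\mathrm P$. This holds already for $H=3$, $R=1$, $L_r=0$ and $L_P\le2$.*

## 5 Conclusion

Once weak monotonicity is expressed through payoffs, the convergence rate of [1] extends to all Lipschitz population-dependent kernels and can be accelerated to a geometric rate.

Two questions remain. We do not know whether exponential dependence on $H$ is necessary for unstable dynamics. We also do not select a limiting equilibrium, as the anchor does in [1]. By Lemma 1 and continuity, every accumulation point of our outputs as $\varepsilon\to0$ is an MFE, but we do not claim that the outputs converge.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 1.** For $x\in\mathcal K(\mu)$, the Bellman equation and the flow constraints telescope to
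$$\langle D^\mu,x\rangle=\langle V_0^\mu,\mu_0\rangle-\sum_h\langle r_h(\cdot,\cdot,\mu_h),x_h\rangle.\tag{9}$$
Take $\mu=\mu^\pi$. By (9), the gain from the best deviation is $\langle D^\mu,\rho^\pi\rangle\le H\operatorname{gap}(\pi)$.

Let $e$ equal $D^\mu$ on the support of $\rho^\pi$ and zero elsewhere. For every $x\in\mathcal K(\mu)$, (9) gives
$$\langle e-F^\pi,x-\rho^\pi\rangle=\langle e-D^\mu,x-\rho^\pi\rangle=\langle e-D^\mu,x\rangle\le0.$$
Hence $e\in F^\pi+N_{\mathcal K(\mu)}(\rho^\pi)$, and $\|e\|_2\le\sqrt n\operatorname{gap}(\pi)$. ∎

**Proof of Lemma 2.** The difference $x_h=\rho_h(\pi\mid\nu)-\rho_h(\pi\mid\mu)$ has sum zero, and $x_0=0$. Therefore
$$\|x_{h+1}\|_1\le\|x_hP_h^\nu\|_1+\|\rho_h(\pi\mid\mu)(P_h^\nu-P_h^\mu)\|_1\le\beta\|x_h\|_1+L_P\|\nu_h-\mu_h\|_1.$$
This proves the first claim. Since $\|V^\mu_{h+1}\|_\infty\le HR$, we also have
$$\|V_h^\nu-V_h^\mu\|_\infty\le\|Q_h^\nu-Q_h^\mu\|_\infty\le L\|\nu_h-\mu_h\|_1+\|V_{h+1}^\nu-V_{h+1}^\mu\|_\infty.$$
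Backward induction from $V_H=0$ proves the second. ∎

**Proof of Lemma 3.** Let $\pi=\operatorname{pol}(x)$, $\rho=\rho(\pi\mid\mu)$ and $e_h=\|\rho_h-x_h\|_1$. Since $x_h^+=\overline{x_h^+}\otimes\pi_h$,
$$e_h\le\|x_h^-\|_1+\|\bar\rho_h-\overline{x_h^+}\|_1\le2\|x_h^-\|_1+\|\bar\rho_h-\bar x_h\|_1.$$
For $h=0$, the last term is $\|\mu_0-\bar x_0\|_1$. For $h\ge1$, it is at most $e_{h-1}+\|\bar x_h-x_{h-1}P_{h-1}^\mu\|_1$. Summing proves the claim. ∎

**Proof of Theorem 1.**

*Step 1: properties of the second pass.* Put $\hat\rho=\rho(\hat\pi\mid\nu)$, and let $\hat\nu_h$ be the state marginal of $\hat\rho_h$. The arrays $y_h$, $\rho_h$ and $\hat\rho_h$ are all propagated by the same kernel $P_h^\nu$. Induction on $h$ therefore gives
$$0\le\xi_h\le\min(\nu_h,\hat\nu_h),\qquad\|\xi_h\|_1=1-hm.$$
Since $Hm<1$, the pass is well defined and $b_h\ge0$. It follows that
$$y_h+u_h\le\hat\rho_h,\qquad\|b_h\|_1=(h+1)m,\qquad\|\nu_h-\hat\nu_h\|_1\le2hm.\tag{10}$$
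Moreover, $\bar\rho_h=\nu_h$, so $\rho_h=\nu_h\otimes\pi'_h$. Thus $\nu=\mu^{\pi'}$ and $\rho=\rho^{\pi'}$.

Assume from now on that $\alpha:=\operatorname{gap}(\pi')>\varepsilon$.

*Step 2: cuts from infeasibility.* The function $v(\cdot,\mu)$ is convex, is $3$-Lipschitz in $\ell^1$, and vanishes at $z^*(\mu)$. Suppose $v(z(\mu),\mu)\ge3\gamma$. Let $-3g$ be a subgradient at $z(\mu)$. Then $\|g\|_\infty\le1$ and
$$\langle g,z^*(\mu)-z(\mu)\rangle\ge\gamma,$$
which is a cut. The same argument applies to $\nu$. We may therefore assume that both values of $v$ are below $3\gamma$. Lemma 3 then gives, for every $h$,
$$\|\rho_h^\pi-z_h(\mu)\|_1\le6\gamma,\qquad\|\hat\rho_h-z_h(\nu)\|_1\le6\gamma.\tag{11}$$

*Step 3: cuts from excessive variation.* Compute $B_h$ as in Lemma 2. Suppose $\|z_h(\nu)-z_h(\mu)\|_1\ge B_h+2\gamma$ for some $h$. Let $\chi$ be the sign vector of $z_h(\nu)-z_h(\mu)$, and put
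$$\ell(x)=\tfrac12\langle\chi,x_h(\mu)-x_h(\nu)\rangle.$$
Then $\ell(z)\le-B_h/2-\gamma$, while $\ell(z^*)\ge-B_h/2$ by Lemma 2. So $\ell$ is a cut, and we may assume that no such $h$ exists.

*Step 4: the two flows are close.* Combining (10), (11) and Step 3 gives
$$\|\nu_h-\mu_h\|_1\le2hm+14\gamma+B_h\le2Hm+B_h.$$
Hence $B_{h+1}\le(\beta+L_P)B_h+2HmL_P$. Solving this recursion yields $\|\nu_h-\mu_h\|_1\le2Hm\Lambda$. By Lemma 2 and (5),
$$\omega:=\|D^\nu-D^\mu\|_\infty\le4H^2L\Lambda m=\frac{\varepsilon}{6H^2}.\tag{12}$$

*Step 5: the cut from monotonicity.* Define $f=\min(D^\nu,\alpha)/\alpha$ coordinatewise, so that $f\in[0,1]^n$. Applying (3) to $\pi'$ and using (9) gives $\langle D^\nu,z^*(\nu)\rangle\le\langle D^\nu,\rho\rangle$. We have $\alpha f\le D^\nu$ everywhere, with equality on the support of $\rho$. Since $z^*(\nu)\ge0$,
$$\langle f,z^*(\nu)\rangle\le\langle f,\rho\rangle.\tag{13}$$

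On the support of $b$ we have $D^\mu=0$, so $D^\nu\le\omega<\alpha$ and $f\le\omega/\varepsilon$ there. The maximum defining $\alpha$ is therefore attained on the support of some $y_h$, at a pair where $D_h^\mu\ge\alpha-\omega$. By the sorting, $D_h^\mu\ge\alpha-\omega$ on the whole support of $u_h$. Hence $f\ge1-2\omega/\varepsilon$ on that support.

Using $f\ge0$, (10) and (12), we obtain
$$\langle f,\hat\rho-\rho\rangle\ge\langle f,u\rangle-\langle f,b\rangle\ge m\Big(1-\frac{2\omega}{\varepsilon}\Big)-H^2m\,\frac{\omega}{\varepsilon}\ge\frac m2.$$
Together with (11) and (13), this gives
$$\langle f,z(\nu)-z^*(\nu)\rangle\ge\frac m2-6H\gamma=\frac m4\ge\gamma.$$
So $\ell(x)=-\langle f,x(\nu)\rangle$ is a cut.

All tests and cuts use only the values of $z$, $r$ and $P$ along $\mu$ and $\nu$. None requires knowledge of $\pi^*$. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 4.** Substitute (4) into the recursion for $\rho(\pi^*\mid\mu)$. This gives the expansion with
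$$\theta^*_\varnothing=\mu_0\otimes\pi_0^*,\qquad\theta^*_{wi}=(\theta_w^*\Delta_{h,i})\otimes\pi_{h+1}^*\quad(|w|=h).$$
Words consisting only of zeros give probability vectors. Appending a letter $i\ge1$ multiplies the $\ell^1$ norm by at most $\delta_i$ and produces a vector with sum zero. Appending $0$ to such a word preserves the zero sum and multiplies the norm by at most $\beta$. Thus $\|\theta_w^*\|_1\le\sigma_w$.

To obtain (7), divide the words of length $h+1$ into the all-zero word, the other words ending in $0$, and the words ending in a nonzero letter. The same division shows that $Z_h=\sum_{|w|=h}\sigma_w^p$ satisfies
$$Z_{h+1}-1=\Big(\beta^p+\sum_{i\ge1}\delta_i^p\Big)(Z_h-1)+\sum_{i\ge1}\delta_i^p.$$
Since $Z_0=1$, we get $Z_h\le\kappa_p$. ∎

By Theorem 1, every iteration that does not stop produces a cut. To prove Theorem 2, it suffices to bound the number $t$ of cuts.

**Proof of Theorem 2(a).** Use the Hilbert norm $\|\theta\|^2=\sum_w\|\theta_w\|_2^2/\sigma_w$. Lemma 4 gives $\|\theta^*\|^2\le H\kappa_1$. A cut is represented by the vector $(\sigma_w\ell_w)_w$, whose squared norm is at most $n\kappa_1$ by (6). With $\eta=\gamma/(n\kappa_1)$, each update decreases $\|\theta-\theta^*\|^2$ by at least
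$$2\eta\gamma-\eta^2n\kappa_1=\frac{\gamma^2}{n\kappa_1}.$$
Therefore $t\le Hn\kappa_1^2/\gamma^2$.

If the $j$th cut has data $(\mu^j,g^j,\nu^j,g'^j)$, the current predictor is
$$z_h(\mu)=\eta\sum_j\big(\Phi_h^1(\mu,\mu^j)\,g_h^j+\Phi_h^1(\mu,\nu^j)\,g_h'^j\big).$$
It can be evaluated in polynomial time by (7). ∎

**Proof of Theorem 2(b).** We use three standard facts.

- **(F1)** For a log-concave density, a halfspace containing the mean has mass at least $1/e$, and each one-dimensional marginal of variance one has density at most $1$ [17]. Hence a hyperplane within $1/20$ of the mean, in the inverse covariance norm, leaves mass at most $1-1/e+1/20<0.7$ on each side.
- **(F2)** For centered jointly Gaussian variables, $\Pr(|X_j|\le c\text{ for all }j)\ge\prod_j\Pr(|X_j|\le c)$ [22].
- **(F3)** If $\mathcal C=-\mathcal C$, then $G(\theta+\mathcal C)\ge e^{-\|\theta\|_G^2/2}G(\mathcal C)$, where $\|\cdot\|_G$ is the inverse covariance norm of $G$. This follows by averaging the Gaussian density at $\theta+x$ and $\theta-x$.

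*Size estimates.* By (8) and Lemma 4,
$$|S||A|\sum_w(\sigma_w/\tau)^p\le n\kappa_p\tau^{-p}=N.\tag{14}$$
Consequently,
$$\|\theta^*\|_G^2\le\sum_w\frac{\sigma_w^2}{\tau^p\sigma_w^{2-p}}\le N.$$

Call a coordinate *large* if $\sigma_w>\tau$, and *small* otherwise. By (14), there are at most $N$ large coordinates. Each has standard deviation at most $\sigma_w\le\kappa_1$. Since $p\le1$, a small coordinate has variance
$$\tau^2(\sigma_w/\tau)^{2-p}\le\tau^2(\sigma_w/\tau)^p.$$
The variances of the small coordinates therefore sum to at most $\tau^2N=\gamma^2/16$.

*Number of cuts.* Let $\mathcal C=\{x:|\ell^j(x)|\le\gamma\text{ for all }j\le t\}$. The definition of a cut gives $\theta^*+\mathcal C\subseteq\mathcal V_t$. By (6), a sample of $G$ belongs to $\mathcal C$ if both of the following independent events occur.

1. Every large coordinate has absolute value at most $\gamma/(2N)$. A standard Gaussian lies in $[-x,x]$ with probability at least $x/3$ for $0\le x\le1$. So this event has probability at least $(\gamma/(6N\kappa_1))^N$.
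2. For every $j\le t$, the small coordinates contribute at most $\gamma/2$ in absolute value to $\ell^j$. Each contribution has standard deviation at most $\gamma/4$. By (F2), this event has probability at least $0.95^t$.

Applying (F1) at every cut and then (F3), we obtain
$$0.7^t\ge G(\mathcal V_t)\ge e^{-N/2}\Big(\frac{\gamma}{6N\kappa_1}\Big)^N0.95^t.$$
Since $\ln(0.95/0.7)>1/4$ and $6\sqrt e<10$, it follows that $t\le4N\ln(10N\kappa_1/\gamma)$.

*Implementation.* In the inner product of $\|\cdot\|_G$, the law $G$ is standard Gaussian, and $\ell^j$ is represented by $(\tau^p\sigma_w^{2-p}\ell_w^j)_w$. Let $E$ be the span of these $t$ vectors. Their Gram matrix, and the predictor of any linear combination of them, are computed by (7) with $q=2-p$.

The conditional law is the product of a centered Gaussian on $E^\perp$ and a standard Gaussian on $E$ restricted to an explicit polyhedron. Only the mean of the second factor has to be approximated.

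By the size estimates, each representing vector has norm at most $\kappa_1\sqrt N+1$. The polyhedron therefore contains a ball of radius $\gamma/(\kappa_1\sqrt N+1)$ around the projection of $\theta^*$, which has norm at most $\sqrt N$. A convex quadratic program finds a ball with these two bounds.

Given such a ball, log-concave sampling [17] takes time polynomial in $t$, $N$ and $\log(\kappa_1/\gamma)$. As in [6], averaging polynomially many samples gives the required approximation at every iteration, with total failure probability at most $0.01$. ∎

**Proof of Theorem 2(c).** Draw a deterministic policy by sampling one action from $\pi_h^*(\cdot\mid s)$ independently for each $(h,s)$. A trajectory visits each $(h,s)$ at most once, so $z^*$ is the mean of $z^\pi:=\rho(\pi\mid\cdot)$ under this draw. If $z^1,\dots,z^t$ are the predictors used, it follows that
$$t\gamma\le\max_{\pi\text{ deterministic}}\sum_j\ell^j(z^\pi)-\sum_j\ell^j(z^j).$$

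Put $\eta=\gamma/H^2$. Since $|\ell^j(z^\pi)|\le H$, Hoeffding's lemma shows that the logarithm of the total weight increases at step $j$ by at most $\eta\ell^j(z^j)+\eta^2H^2/2$. Its initial value is $H|S|\ln|A|$. Hence
$$t\gamma\le\frac{H|S|\ln|A|}{\eta}+\frac{t\eta H^2}{2}=\frac{H^3|S|\ln|A|}{\gamma}+\frac{t\gamma}{2},$$
which gives the bound. ∎

## Appendix C. Proof of Proposition 1

In (i) and (ii), each round occupies two stages. An agent at position $x$ who chooses $a$ first moves to the state $(x,a)$. At the next stage it receives its reward and moves to a new position. The state distribution at that second stage is the population's position-action law.

**(i)** Use two types of agent, each of mass $1/2$, one for each player. Let $c>0$ bound the initial and transition probabilities from below. For type $j$, put $M=\sum_b\mu(j,x,b)$ and
$$q_j(b\mid x,\mu)=\frac{\mu(j,x,b)+(c/2-M)^+/|A|}{\max(M,c/2)}.$$
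This is a probability vector that is Lipschitz in $\mu$. An agent of the other type at $(x,a)$ moves and is paid as in the Markov game, against an action drawn from $q_j$. So Assumption 2 holds.

On induced flows, $M\ge c/2$ at the second stage of every round, and $q_j$ equals the decision rule of type $j$. If $W$ is the first player's expected payoff, then
$$J(\pi,\mu^{\tilde\pi})=\tfrac12\big(W(\pi^1,\tilde\pi^2)-W(\tilde\pi^1,\pi^2)\big).$$
This is antisymmetric in $(\pi,\tilde\pi)$, so (1) holds with equality.

**(ii)** Let $\zeta_t$ and $\tilde\zeta_t$ be the position-action laws induced by $\pi$ and $\tilde\pi$, and put $d_t=\|\zeta_t-\tilde\zeta_t\|_2$. Write $\zeta_t+e_t$ for the law of an agent using $\pi$ against $\tilde\zeta$. Write $\tilde\zeta_t-\tilde e_t$ for that of an agent using $\tilde\pi$ against $\zeta$. The left side of (1) equals
$$\sum_t\Big(-\lambda_td_t^2+\langle\tilde e_t-e_t,\ u-\lambda_t\zeta_t\rangle-\lambda_t\langle e_t,\zeta_t-\tilde\zeta_t\rangle\Big).$$

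An agent's law in round $t$ is a polynomial in the decision rules of rounds $j\le t$ and the kernels of rounds $j<t$. The two kernels of round $j$ differ by $O(L_Pd_j)$. Every position has mass bounded below, so the two decision rules differ by $O(d_j)$. The vector $e_t$ is a first difference of this polynomial in the kernels, and $\tilde e_t-e_t$ is a mixed second difference in kernels and rules. With $s_t=\sum_{j<t}d_j$, this gives
$$\|e_t\|_2=O(L_Ps_t),\qquad\|\tilde e_t-e_t\|_2=O\big(L_Ps_t(s_t+d_t)\big).$$
The left side of (1) is therefore at most
$$\sum_t\big(-\lambda_td_t^2+CL_P(1+\lambda_t)\,s_t(s_t+d_t)\big),$$
where $C$ depends only on $u$, the sizes of the game and the lower bound on the probabilities.

For constant $\lambda>0$, this quadratic form is nonpositive when $L_P$ is small. For arbitrary $L_P$, take all $\lambda_t\ge1$. Young's inequality bounds the $t$th summand by
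$$-\tfrac12\lambda_td_t^2+C'\lambda_t\sum_{j<t}d_j^2,$$
with $C'$ independent of the $\lambda_t$. Choosing $\lambda_j\ge2C'\sum_{t>j}\lambda_t$ backward in $j$ makes the sum nonpositive.

**(iii)** Let $U\in[0,1]^{q\times q}$. All agents start in one state, from which action $i\in\{1,\dots,q\}$ leads to state $i$. From state $i$, an agent moves to an absorbing winning state with probability $\sum_jU_{ij}\mu(j)$, and otherwise to an absorbing losing state. The reward is $1$ in the winning state and $0$ elsewhere. Take $H=3$.

The reward does not depend on the population, so (2) holds with equality. Also $L_P\le2$. If $x$ is the initial action distribution, then
$$\operatorname{gap}(\pi)=\max_j(Ux)_j-\min_{i:\,x_i>0}(Ux)_i.$$
A gap of at most $\varepsilon$ thus makes $x$ an $\varepsilon$-well-supported symmetric equilibrium of $(U,U^\top)$. By [8] and the standard symmetrization of bimatrix games, finding one in time polynomial in $q$ and $1/\varepsilon$ implies $\mathrm{PPAD}\subseteq\mathrm P$. ∎
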